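\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\title{Parallel Coordinate Descent Newton Method with Random Partitions:\\
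Upper and Lower Bounds for $L_1$-Regularized Loss Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate descent solvers usually reshuffle the features in every pass instead of sampling them independently. On smooth problems reshuffling was recently shown to be as fast as independent sampling. With a nonsmooth regularizer, the available guarantees are those of cyclic orders.
In this work we analyze the Parallel Coordinate Descent Newton method (PCDN) of Bian, Li, Liu and Yang, including its random partition of the $n$ features into bundles of size $P$, its diagonal Newton steps and its line search. Let $\rho\in[1,n]$ be the spectral radius of the normalized Gram matrix, and let the diagonal Hessian stay within a factor $\chi$ of its upper bound. We show that
(i) for every $P$, PCDN reaches expected accuracy $\epsilon$ in $O(\chi(n/P+\rho)R^2/\epsilon)$ iterations plus lower order terms, where $R$ is the radius of the initial level set, which is the bound for independent bundles;
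(ii) for condition number $\kappa$ and bounded $\chi$, the serial method needs $O((\kappa+(\rho\kappa)^{1/3})\log\frac1\epsilon)$ passes, against at least $\rho\kappa\log\frac1\epsilon$ in the cyclic bounds, and $O((\kappa+\log n)\log\frac1\epsilon)$ passes if the loss is quadratic;
(iii) the cube root cannot be removed. There are $L_1$-regularized $L_2$-loss SVM problems with $\kappa=O(1)$ on which reshuffling needs $\Theta(n^{1/3})$ passes to halve the error, while independent sampling needs $O(1)$.
\end{abstract}

\section{Introduction}

Sparse logistic regression, sparse support vector machines (SVM) and the Lasso are commonly trained by coordinate descent. The Coordinate Descent Newton method (CDN) \cite{yuan}, an instance of the framework of Tseng and Yun \cite{tseng}, takes a one-dimensional Newton step and then backtracks. Its parallel version PCDN \cite{bian} splits the features at random into bundles, computes the Newton steps of a bundle simultaneously, and runs one line search for the whole bundle.

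Randomized coordinate methods are well understood when the coordinates are drawn independently in every iteration. This includes serial methods \cite{nesterov}, parallel methods \cite{bradley,rt,qu}, and methods with variable metric and line search \cite{lwvm}. A random partition is different: the next bundle avoids the features already visited, and the current iterate depends on exactly those features. The rate stated for PCDN in \cite{bian} does not account for this dependence (see Section~\ref{sec:old}).

Sampling without replacement was first analyzed on quadratics \cite{sly,lwrp,kim}. Li and Sun \cite{lisun} recently proved that serial randomly permuted coordinate descent matches independent sampling on all smooth strongly convex functions. Their theorem has no regularizer, no parallel updates and no line search. For general regularized problems, the best rates we know that apply to random permutations are those that hold for every cyclic order \cite{sunhong,lizhao}. They are no better than the rate of the proximal gradient method.

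This work makes three contributions. We bound the expected progress of the $P$-dimensional line search by the spectral radius of the data (Theorem~\ref{thm:ls}). We prove a convergence rate for PCDN with random partitions, for every bundle size and every separable convex regularizer (Theorem~\ref{thm:rate}). Its leading term is that of independent sampling, and reshuffling adds a cube root term. We then show that the exponent $1/3$ is exact (Theorem~\ref{thm:lower}). In particular, the theorem of Li and Sun does not extend to $L_1$-regularized or bound-constrained problems.

\section{$L_1$-Regularized Loss Minimization}

Table~\ref{tab:not} lists the main symbols.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:not}
\begin{tabular}{|r|l|}
\hline
$\cN=\{1,\dots,n\}$ & feature indices, $n\ge2$\\ \hline
$\cB^t$, $P$, $b=\lceil n/P\rceil$ & bundle, bundle size, bundles per outer iteration (pass)\\ \hline
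$\bz_{\cS}$ & $\bz$ with the entries outside $\cS$ set to zero\\ \hline
$\|\bz\|_{\bM}$, $(a)_+$ & $(\bz^\top\bM\bz)^{1/2}$ and $\max\{a,0\}$\\ \hline
$\bM$, $\bL$ & curvature bound in \eqref{eq:smooth} and its diagonal part\\ \hline
$\rho\in[1,n]$ & largest eigenvalue of $\bL^{-1/2}\bM\bL^{-1/2}$\\ \hline
$G(\bw)$ & $F(\bw)-\min F$\\ \hline
$r(\bw)$ & distance in $\|\cdot\|_{\bL}$ from $\bw$ to the set of minimizers\\ \hline
\end{tabular}
\end{table}

We study the problem
\begin{equation}\label{eq:prob}
\min_{\bw\in\mathbb{R}^n}F(\bw):=L(\bw)+\sum_{j=1}^n\psi_j(w_j)
\end{equation}
and assume that a minimizer exists. Each $\psi_j$ is closed, proper and convex. The loss $L$ is convex and differentiable, and for some positive semidefinite $\bM$ with positive diagonal,
\begin{equation}\label{eq:smooth}
D(\bv,\bw):=L(\bv)-L(\bw)-\nabla L(\bw)^\top(\bv-\bw)\le\tfrac12\|\bv-\bw\|_{\bM}^2\qquad\text{for all }\bv,\bw .
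\end{equation}
The problems in \cite{bian} have $\psi_j=|\cdot|$ and either the logistic loss $L(\bw)=c\sum_i\log(1+e^{-y_i\bw^\top\bx_i})$ or the $L_2$-loss
\begin{equation}\label{eq:svm}
L(\bw)=c\sum_i(1-y_i\bw^\top\bx_i)_+^2 .
\end{equation}
They satisfy \eqref{eq:smooth} with $\bM=\theta c\bX^\top\bX$, where $\bX$ is the design matrix and $\theta=\frac14$ or $\theta=2$, respectively.

Fix a starting point with $F(\bw^0)<\infty$ and define
\[
R:=\sup\{r(\bw):F(\bw)\le F(\bw^0)\},\qquad \kappa(\bw):=1+r(\bw)^2/G(\bw).
\]
For the two problems above, $R\le2F(\bw^0)\max_j\Lambda_{jj}^{1/2}$. We say that $F$ has \emph{quadratic growth} $\mu\in(0,1]$ if $G\ge\frac\mu2r^2$ on the initial level set. In that case $\kappa(\bw)\le1+2/\mu$. Strong convexity with modulus $\mu$ in $\|\cdot\|_{\bL}$ implies quadratic growth $\mu$.

\subsection{Independent Sampling}
With independent uniform coordinates, serial coordinate descent halves the expected error in $O(1/\mu)$ passes. Updating $P$ coordinates at once gives a linear speedup until $P$ is about $n/\rho$ \cite{bradley,qu}. Lee and Wright \cite{lwvm} allow a variable metric and an Armijo search on fixed blocks. Their bound loses a factor $\chi$ when the metric ranges between $\bL/\chi$ and $\bL$.

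\subsection{Cyclic and Randomly Permuted Orders}
The bounds of \cite{sunhong,lizhao} for cyclic orders are of order at least $\rho R^2/\epsilon$ passes, or $\rho/\mu$ passes per halving. Cyclic orders can indeed be $n^2$ times slower than independent sampling \cite{sunye}. For random permutations with $\psi_j=0$, $P=1$ and steps $1/\Lambda_{jj}$, Li and Sun \cite[Theorem 3.2]{lisun} prove that a pass multiplies the expected error of a $\mu$-strongly convex function by at most $1-\min\{\mu,\frac12\}$. Their proof is an induction on Moreau envelopes restricted to the unvisited coordinates. The argument below is a different one.

\section{The PCDN Algorithm}

Algorithm~\ref{alg:pcdn} is the method of \cite{bian}, written for \eqref{eq:prob}. In iteration $t$ it uses a matrix $\bH^t=\mathrm{diag}(h^t_j)$, determined by the earlier iterations, such that
\begin{equation}\label{eq:H}
\chi^{-1}\bL\preceq\bH^t\preceq\bL .
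\end{equation}
The choice in \cite{bian} is the diagonal of the (generalized) Hessian. The bounds $\underline h,\bar h$ of \cite[Lemma 1(b)]{bian} then give $\chi\le\bar h/\underline h$. The choice $\bH^t=\bL$ has $\chi=1$.

For $j\in\cN$, the decrease predicted by the linearized loss for a move $z$, the Newton step, and its predicted decrease are
\begin{equation}\label{eq:dir}
\begin{gathered}
\ell^t_j(z):=-\nabla_jL(\bw^t)z-\psi_j(w^t_j+z)+\psi_j(w^t_j),\\
d^t_j:=\arg\max_z\{\ell^t_j(z)-\tfrac12h^t_jz^2\},\qquad e^t_j:=\ell^t_j(d^t_j).
\end{gathered}
\end{equation}
Given $\beta,\sigma\in(0,1)$ and $\gamma\in[0,1)$, the step size $\alpha^t$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
\begin{equation}\label{eq:armijo}
F(\bw^t+\alpha\bd^t_{\cB^t})-F(\bw^t)\le\sigma\alpha\Delta^t,\qquad
\Delta^t:=\sum_{j\in\cB^t}\big(\gamma h^t_j(d^t_j)^2-e^t_j\big).
\end{equation}

\begin{algorithm}[ht]
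\caption{PCDN \cite{bian}}\label{alg:pcdn}
\For{$k=0,1,2,\dots$}{
draw a new uniformly random permutation of $\cN$ and cut it into consecutive bundles $\cB^{kb},\dots,\cB^{(k+1)b-1}$ of size $P$ (the last may be smaller)\;
\For{$t=kb,\dots,(k+1)b-1$}{
compute $d^t_j$ by \eqref{eq:dir} for all $j\in\cB^t$ in parallel\;
find $\alpha^t$ by \eqref{eq:armijo} and set $\bw^{t+1}=\bw^t+\alpha^t\bd^t_{\cB^t}$\;
}}
\end{algorithm}

For $P=1$ this is CDN with random permutations. If also $\bH^t=\bL$ and $\sigma\le\frac12$, the unit step is always accepted, and the method is randomly permuted proximal coordinate descent.

\subsection{The Existing Rate}\label{sec:old}
Theorem 2 of \cite{bian} states that accuracy $\epsilon$ is reached within
\begin{equation}\label{eq:old}
\frac{n\,\E[\max_{j\in\cB^t}\Lambda_{jj}]}{2P\xi\epsilon}\Big[\|\bw^*\|^2+\frac{F(\mathbf 0)}{\sigma(1-\gamma)\underline h}\Big]
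\end{equation}
iterations from $\bw^0=\mathbf 0$, where $\xi$ is a lower bound on all step sizes. We do not use this statement, for two reasons. First, its proof averages over $\cB^t$ as if it were independent of $\bw^t$. Second, the proof takes $\xi$ of order $P^{-1/2}$, while the worst case is of order $1/P$. Indeed, if all columns of $\bX$ are equal and $\mathbf 0$ is not optimal, then all $d^0_j$ equal one number $d\ne0$, and descent forces $\alpha^0P|d|\le F(\mathbf 0)$. With the generally valid $\xi=\Theta(1/(\chi P))$, the bound \eqref{eq:old} is proportional to $\chi n/\epsilon$ and shows no gain from parallelism.

\section{Convergence of PCDN}

We treat in turn the line search, the convergence rate and the lower bound. All proofs are in the appendix. Write
\[
\bu^t:=\bw^{t+1}-\bw^t,\qquad\delta^t:=F(\bw^t)-F(\bw^{t+1}),\qquad c_0:=\sigma(1-\gamma)\min\{1,2\beta(1-\sigma)\},
\]
\[
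\eta:=1+\frac{P\rho}n,\qquad A:=\frac{3\chi\eta}{c_0},\qquad\omega:=\frac\rho\eta\le\min\Big\{\rho,\frac nP\Big\},\qquad\zeta:=\min\{\chi,P\}.
\]
The first lemma collects standard facts. Part (a) is as in \cite{tseng}, part (b) is co-coercivity, and part (c) is the computation behind expected separable overapproximations \cite{rt,qu}.

\begin{lemma}\label{lem}
The following statements hold.
\begin{enumerate}[(a)]
\item For all $t$, $j$ and $z$, we have $h^t_j(d^t_j)^2\le e^t_j$ and $\ell^t_j(z)\le e^t_j+(\Lambda_{jj}e^t_j)^{1/2}|z|$.
\item For all $\bu,\bv,\bw$, we have $|(\nabla L(\bv)-\nabla L(\bw))^\top\bu|\le\sqrt{2D(\bv,\bw)}\,\|\bu\|_{\bM}$.
\item Let $\cS$ be a uniformly random $k$-subset of $\cU\subseteq\cN$, let $q=k/|\cU|$, and let $\bz$ be supported on $\cU$. Then, reading $0/0$ as $0$,
\[
\E\|\bz_{\cS}-q\bz\|_{\bM}^2\le q\,\frac{|\cU|-k}{|\cU|-1}\,\|\bz\|_{\bL}^2 .
\]
\end{enumerate}
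\end{lemma}

\begin{theorem}[\textbf{Progress of the $P$-dimensional line search}]\label{thm:ls}
In every iteration the line search terminates, and
\begin{equation}\label{eq:step}
\|\bu^t\|_{\bL}^2\le\frac{A}{3\eta}\,\delta^t .
\end{equation}
Suppose that, given the earlier iterations, $\cB^t$ is a uniformly random $P$-subset of a set $\cU$ with $|\cU|\ge n/2$. Then, conditionally on these iterations,
\begin{align}
\E\sum_{j\in\cB^t}e^t_j&\le A\,\E[\delta^t],\label{eq:prog}\\
\E\|\bu^t\|_{\bM}^2&\le12\zeta A\,\E[\delta^t].\label{eq:stepM}
\end{align}
\end{theorem}

On average the line search therefore behaves like a step of size $1/(\chi\eta)$, although a single bundle may force a step of order $1/(\chi P)$. The algorithm does not need to know $\rho$.

Theorem~\ref{thm:ls} also gives the benchmark for independent bundles. Let $e=\sum_{j\in\cN}e^t_j$. Convexity and Lemma~\ref{lem}(a) give $G\le e+r\sqrt e$ at $\bw^t$, and hence $G\le2\kappa e$. If $\cB^t$ is drawn from all of $\cN$, then \eqref{eq:prog} yields
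\begin{equation}\label{eq:iid}
\E[\delta^t]\ge\frac Pn\cdot\frac{G(\bw^t)}{2A\kappa(\bw^t)} .
\end{equation}
Independent bundles thus halve the error in $O(A\kappa)$ passes. Our main result is the counterpart for random partitions.

\begin{theorem}[\textbf{Convergence rate of PCDN}]\label{thm:rate}
Let $1\le P\le n$ and
\[
\Phi(\kappa):=\kappa+(\omega\kappa)^{1/3}+\zeta .
\]
An outer iteration of Algorithm~\ref{alg:pcdn} that starts at a non-optimal point $\bw$ ends at a point $\bw^+$ with
\begin{equation}\label{eq:main}
\E[G(\bw^+)]\le\Big(1-\frac1{250A\,\Phi(\kappa(\bw))}\Big)G(\bw).
\end{equation}
Let $0<\epsilon<G(\bw^0)$ and $J=\lceil\log_2(G(\bw^0)/\epsilon)\rceil$, and let $T_\epsilon$ be the first $T$ with $\E[G(\bw^T)]\le\epsilon$. If $R<\infty$, then
\begin{equation}\label{eq:convex}
T_\epsilon=O\bigg(\chi\Big(\frac nP+\rho\Big)\Big[\frac{R^2}\epsilon+\Big(\frac{\omega R^2}\epsilon\Big)^{1/3}+(\omega^{1/3}+\zeta)J\Big]\bigg).
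\end{equation}
If $F$ has quadratic growth $\mu$, then
\begin{equation}\label{eq:qg}
T_\epsilon=O\bigg(\chi\Big(\frac nP+\rho\Big)\Phi\Big(\frac1\mu\Big)J\bigg).
\end{equation}
The implied constants depend only on $\beta,\sigma,\gamma$. If $L$ is quadratic, then \eqref{eq:main} and \eqref{eq:qg} also hold with $\Phi(\kappa):=\kappa+\log_2(n/P)$.
\end{theorem}

As $\epsilon\to0$, the bracket in \eqref{eq:convex} is $(1+o(1))R^2/\epsilon$. The factor $\chi n$ of Section~\ref{sec:old} is thus replaced by $\chi(n/P+\rho)$, which gives a linear speedup up to $P=n/\rho$. The bound \eqref{eq:main} has the order of the benchmark \eqref{eq:iid} whenever $\kappa\ge\max\{\sqrt\omega,\zeta\}$. For $P=\chi=1$, the number of passes per halving is $O(1/\mu+(\rho/\mu)^{1/3})$, in place of the $\rho/\mu$ or more of the cyclic bounds. For the Lasso and for box-constrained quadratic programs it is also $O(1/\mu+\log n)$.

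The proof has to control two errors. One is the correlation between the gradient and the set of unvisited features. It costs only a constant factor. The other is the divergence $D(\bw^0,\bw^t)$, which is large when features moved earlier in the pass ought to move back and cannot be revisited. This error produces the cube root, and the next theorem shows that it can recur in every pass.

\begin{theorem}[\textbf{Lower bound for random permutations}]\label{thm:lower}
Let $P=1$ and $\sigma\le\frac13$. Let $\bH^t$ be either the diagonal of the generalized Hessian or $\bL$. For infinitely many $n$, there are an $L_1$-regularized $L_2$-loss SVM problem with $n$ features and a starting point $\bw^0$ with the following properties.
\begin{enumerate}[(a)]
\item On the initial level set, \eqref{eq:H} holds with $\chi=1.3$, and $F$ is strongly convex with modulus $\mu=\frac34$ in $\|\cdot\|_{\bL}$.
\item For any number of passes $K=o(n^{1/3})$, with probability $1-o(1)$,
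\[
G(\bw^{Kn})\ge(1-o(1))\,G(\bw^0).
\]
\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:rate} and~\ref{thm:lower}, Algorithm~\ref{alg:pcdn} needs $\Theta(n^{1/3})$ passes to halve the expected error on these problems. By \eqref{eq:iid}, the same updates with independent coordinates need $O(1)$ passes. The iterates in the proof are also those of projected coordinate descent under nonnegativity constraints, applied to a globally $1$-strongly convex function whose coordinate Lipschitz constants are at most $1.3$. So the separation holds for bound-constrained problems as well.

\subsection{Discussions}
The results have the following limits. Like the bounds in \cite{nesterov,lwvm,sunhong}, the bound \eqref{eq:convex} involves the level set radius $R$, whereas \eqref{eq:old} is stated with $\|\bw^*\|$. In the smooth serial case, the theorem of \cite{lisun} is sharper than \eqref{eq:qg} and needs only coordinatewise smoothness in place of \eqref{eq:smooth}. The lower bound is asymptotic and uses a nonzero starting point. It matches Theorem~\ref{thm:rate} for $P=1$ and bounded $\kappa$; we do not know whether the term $(\omega\kappa)^{1/3}$ is sharp for growing $\kappa$ or $P$.

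\section{Concluding Remarks}

PCDN with random partitions has the leading term of independent sampling for every bundle size, and its line search attains a linear speedup up to $P=n/\rho$ without knowledge of $\rho$. With a nonsmooth regularizer, however, reshuffling has a cost that is absent from smooth problems. On well conditioned serial problems this cost is a factor $\Theta(n^{1/3})$ in the worst case, and at most a logarithmic factor if the loss is quadratic.

\begin{thebibliography}{99}\small
\bibitem{bian} A.~Bian, X.~Li, Y.~Liu and M.-H.~Yang. Parallel coordinate descent Newton method for efficient $L_1$-regularized loss minimization. arXiv:1306.4080.
\bibitem{bradley} J.~K.~Bradley, A.~Kyrola, D.~Bickson and C.~Guestrin. Parallel coordinate descent for $L_1$-regularized loss minimization. \emph{ICML}, 2011.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
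\bibitem{kim} D.~Kim, J.~Lee and C.~Yun. Provable benefit of random permutations over uniform sampling in stochastic coordinate descent. \emph{ICML}, 2025.
\bibitem{lwrp} C.-P.~Lee and S.~J.~Wright. Random permutations fix a worst case for cyclic coordinate descent. arXiv:1607.08320.
\bibitem{lwvm} C.-P.~Lee and S.~J.~Wright. Inexact variable metric stochastic block-coordinate descent for regularized optimization. arXiv:1807.09146.
\bibitem{lisun} X.~Li and R.~Sun. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654, 2026.
\bibitem{lizhao} X.~Li, T.~Zhao, R.~Arora, H.~Liu and M.~Hong. On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization. \emph{JMLR} 18, 2018.
\bibitem{nesterov} Yu.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.} 22, 2012.
\bibitem{qu} Z.~Qu and P.~Richt\'arik. Coordinate descent with arbitrary sampling II: expected separable overapproximation. \emph{Optim. Methods Softw.} 31, 2016.
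\bibitem{rt} P.~Richt\'arik and M.~Tak\'a\v{c}. Parallel coordinate descent methods for big data optimization. arXiv:1212.0873.
\bibitem{serfling} R.~J.~Serfling. Probability inequalities for the sum in sampling without replacement. \emph{Ann. Statist.} 2, 1974.
\bibitem{shamir} O.~Shamir. Without-replacement sampling for stochastic gradient methods. \emph{NIPS}, 2016.
\bibitem{sunhong} R.~Sun and M.~Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. \emph{NIPS}, 2015.
\bibitem{sly} R.~Sun, Z.-Q.~Luo and Y.~Ye. On the efficiency of random permutation for ADMM and coordinate descent. arXiv:1503.06387.
\bibitem{sunye} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130.
\bibitem{tseng} P.~Tseng and S.~Yun. A coordinate gradient descent method for nonsmooth separable minimization. \emph{Math. Program.} 117, 2009.
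\bibitem{wormald} N.~C.~Wormald. Differential equations for random processes and random graphs. \emph{Ann. Appl. Probab.} 5, 1995.
\bibitem{yuan} G.-X.~Yuan, K.-W.~Chang, C.-J.~Hsieh and C.-J.~Lin. A comparison of optimization methods and software for large-scale L1-regularized linear classification. \emph{JMLR} 11, 2010.
\end{thebibliography}

\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Full Proofs of Theorems \ref{thm:ls} and \ref{thm:rate}}

The change of variables $\bw\mapsto\bL^{1/2}\bw$ preserves the algorithm, the separability of the regularizer, and all quantities in the statements. In this section we therefore assume $\bL=\mathbf I$. Then $M_{jj}=1$, $\bM\preceq\rho\mathbf I$ and $1/\chi\le h^t_j\le1$.

\subsection{Proof of Lemma \ref{lem}}
\begin{proof}
(a) Drop the indices. By optimality of $d$, the number $hd$ is a supergradient of the concave function $\ell$ at $d$. Thus $\ell(z)\le e+hd(z-d)$. Taking $z=0$ gives $hd^2\le e$. Consequently $hd(z-d)\le h|d||z|\le\sqrt e\,|z|$.

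(b) For every real $a$, convexity and \eqref{eq:smooth} give
\[
0\le D(\bv-a\bu,\bw)\le D(\bv,\bw)-a(\nabla L(\bv)-\nabla L(\bw))^\top\bu+\tfrac12a^2\|\bu\|_{\bM}^2 .
\]
Hence the discriminant of the right side is nonpositive.

(c) The case $k=|\cU|$ is trivial. Otherwise the indicator vector of $\cS$ has covariance matrix $q\frac{|\cU|-k}{|\cU|-1}(\mathbf I-\mathbf 1\mathbf 1^\top/|\cU|)$. The expectation is the trace of the product of this matrix with $(z_iM_{ij}z_j)_{i,j\in\cU}$, which is positive semidefinite and has trace $\|\bz\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ls}: Progress of the line search}
\begin{proof}
Drop the index $t$ and put $e_{\cB}=\sum_{j\in\cB}e_j$.

\textbf{(1)} Lemma~\ref{lem}(a) gives $\|\bd_{\cB}\|^2\le\chi e_{\cB}$ and $(1-\gamma)e_{\cB}\le-\Delta\le e_{\cB}$. By \eqref{eq:smooth} and convexity of the $\psi_j$, for $0\le\alpha\le1$,
\begin{equation}\label{eq:model}
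F(\bw+\alpha\bd_{\cB})-F(\bw)\le-\alpha e_{\cB}+\tfrac12\alpha^2\|\bd_{\cB}\|_{\bM}^2 .
\end{equation}
So \eqref{eq:armijo} holds whenever $\alpha\|\bd_{\cB}\|_{\bM}^2\le2(1-\sigma)e_{\cB}$. The search therefore terminates, either with $\alpha=1$ or with $\alpha>2\beta(1-\sigma)e_{\cB}/\|\bd_{\cB}\|_{\bM}^2$. Since $\delta\ge\sigma(1-\gamma)\alpha e_{\cB}$, we obtain
\[
\|\bu\|^2\le\alpha\chi e_{\cB}\le\chi\delta/c_0,\qquad c_0e_{\cB}^2\le\delta\,\big(e_{\cB}+\|\bd_{\cB}\|_{\bM}^2\big).
\]
The first inequality is \eqref{eq:step}.

\textbf{(2)} From now on write $\bd$ for $\bd_{\cU}$. Let $q=P/|\cU|\le2P/n$ and $\bz=\bd_{\cB}-q\bd$. Then $\E\bz=\mathbf 0$, and by Lemma~\ref{lem}(c),
\[
\E\|\bz\|_{\bM}^2\le q\|\bd\|^2=\E\|\bd_{\cB}\|^2\le\chi\E e_{\cB}.
\]
Hence $\E\|\bd_{\cB}\|_{\bM}^2\le(q\rho+1)q\|\bd\|^2\le2\eta\chi\E e_{\cB}$. The second inequality of step (1) and Cauchy--Schwarz give $c_0(\E e_{\cB})^2\le\E\delta\cdot(1+2\eta\chi)\E e_{\cB}$. This proves \eqref{eq:prog}.

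\textbf{(3)} The submatrix of $\bM$ on $\cB$ has trace $P$, so $\|\bu\|_{\bM}^2\le P\|\bu\|^2\le PA\delta$. It remains to prove \eqref{eq:stepM} with $\chi$ in place of $\zeta$.

Let $\bv=\bM\bd/\|\bd\|_{\bM}$, or $\bv=\mathbf 0$ if $\|\bd\|_{\bM}=0$. Then $|v_j|\le1$, $\|\bv\|^2\le\rho$ and $|\bv^\top\bz|\le\|\bz\|_{\bM}$. Since $q\|\bd\|_{\bM}=\bv^\top\bd_{\cB}-\bv^\top\bz$,
\[
\|\bd_{\cB}\|_{\bM}\le q\|\bd\|_{\bM}+\|\bz\|_{\bM}\le\|\bv_{\cB}\|\,\|\bd_{\cB}\|+2\|\bz\|_{\bM}.
\]
Squaring and multiplying by $\alpha^2\le1$ gives
\[
\|\bu\|_{\bM}^2\le2(1+2q\rho)\|\bu\|^2+2\|\bd_{\cB}\|^2\big(\|\bv_{\cB}\|^2-1-2q\rho\big)_++8\|\bz\|_{\bM}^2 .
\]
Given $j\in\cB$, the sum $V=\sum_{i\in\cB\setminus\{j\}}v_i^2$ has mean at most $q\rho$. Its variance is also at most $q\rho$, because $v_i^2\le1$ and the indicators are negatively correlated. The inequality $(x-a)_+\le x^2/(4a)$, with $x=V-\E V$ and $a=q\rho$, shows that $(V-2q\rho)_+$ has conditional mean at most $\frac14$. So the middle term has mean at most $\frac12q\|\bd\|^2$. By \eqref{eq:step} and \eqref{eq:prog},
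\[
\E\|\bu\|_{\bM}^2\le8\eta\,\E\|\bu\|^2+\tfrac{17}2\chi\E e_{\cB}\le\big(\tfrac83+\tfrac{17}2\chi\big)A\,\E\delta\le12\chi A\,\E\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}: Convergence rate}
We compare an average over the unvisited features with the average over all features, as Shamir \cite{shamir} does for samples in stochastic gradient methods. The martingale in step (3) is that of Serfling \cite{serfling}.

\begin{proof}
In steps (1)--(5) we condition on the earlier outer iterations and number the current one so that $\bw^0=\bw$. Let $\bw^*$ be a nearest minimizer, and put
\[
\bz=\bw^*-\bw^0,\quad r=\|\bz\|,\quad G=G(\bw^0),\quad\Gamma=G-\E[G(\bw^+)],\quad\bg^t=\nabla L(\bw^t).
\]
Let $\cU^t=\cN\setminus(\cB^0\cup\dots\cup\cB^{t-1})$, and let $\E_t$ denote expectation given $\cB^0,\dots,\cB^{t-1}$. If $t\le n/(2P)$, then $n_t:=|\cU^t|=n-tP\ge\max\{n/2,P\}$, so Theorem~\ref{thm:ls} applies with $\cU=\cU^t$.

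\textbf{(1)} \emph{Choice of times.} Fix an integer $m\ge0$ with $2^m-1\le n/(2P)$, and put $p=2^mP/n$. Let $I_0=\{0\}$ and $I_l=\{2^{l-1},\dots,2^l-1\}$ for $1\le l\le m$. Let $\Gamma_l=\sum_{t\in I_l}\E\delta^t$, so that $\sum_l\Gamma_l\le\Gamma$. Choose $t_l\in I_l$ minimizing $\E\delta^t$. These times are deterministic, and
\begin{equation}\label{eq:times}
t_0=0,\qquad t_l<2^l,\qquad\E\delta^{t_l}\le2^{1-l}\Gamma_l .
\end{equation}

\textbf{(2)} \emph{Movement of the gradient.} Let $s=t_l$, $t=t_{l+1}$ and $\cS=\cU^s\setminus\cU^t$. By descent and Lemma~\ref{lem}(a),
\[
D(\bw^t,\bw^s)=F(\bw^t)-F(\bw^s)+\sum_{j\in\cS}\ell^s_j(w^t_j-w^s_j)\le\frac32\sum_{j\in\cS}e^s_j+\frac12\|\bw^t-\bw^s\|^2 .
\]
Under $\E_s$, each of $\cB^s,\dots,\cB^{t-1}$ is a uniform $P$-subset of $\cU^s$. By \eqref{eq:prog} and \eqref{eq:times},
\[
\E\sum_{j\in\cS}e^s_j\le(t-s)A\,\E\delta^s\le4A\Gamma_l .
\]
The steps have disjoint supports, so \eqref{eq:step} gives $\|\bw^t-\bw^s\|^2\le\frac A3(F(\bw^s)-F(\bw^t))$. Summing over $l$,
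\begin{equation}\label{eq:forward}
\sum_{l=1}^m\E D(\bw^{t_l},\bw^{t_{l-1}})\le8A\Gamma .
\end{equation}
Let $\bV^t$ be any random vectors with $\E\|\bV^t\|_{\bM}^2\le a^2tP/n$ for $t<2^m$, where $a\ge0$. Then $\sum_l\E\|\bV^{t_l}\|_{\bM}^2\le2a^2p$. Lemma~\ref{lem}(b), Cauchy--Schwarz and \eqref{eq:forward} give
\begin{equation}\label{eq:chain}
\sum_{l=1}^m\E\big[(\bg^{t_l}-\bg^{t_{l-1}})^\top\bV^{t_l}\big]\le\sqrt{16A\Gamma}\sqrt{2a^2p}\le6a\sqrt{pA\Gamma}.
\end{equation}
Also, if $\bY^t$ is a martingale with respect to the bundles and $\bY^0=\mathbf 0$, then conditioning at time $t_l$ in the $l$-th term shows
\begin{equation}\label{eq:mart}
\sum_{l=1}^m\E\big[(\bg^{t_l}-\bg^{t_{l-1}})^\top\bY^{t_l}\big]=\E\big[(\bg^{t_m}-\bg^0)^\top\bY^{t_m}\big]=\E\big[(\bg^{t_m})^\top\bY^{t_m}\big].
\end{equation}

\textbf{(3)} \emph{Correlation with the unvisited set.} The process $\bY^t=(n/n_t)\bz_{\cU^t}-\bz$ is such a martingale. By Lemma~\ref{lem}(c),
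\[
\E\|\bY^t\|_{\bM}^2\le\frac n{n_t}\cdot\frac{tP}{n-1}\,r^2\le4r^2\,\frac{tP}n .
\]
Thus \eqref{eq:chain} and \eqref{eq:mart} yield
\begin{equation}\label{eq:bias}
\E\big[(\bg^{t_m})^\top\bY^{t_m}\big]\le12r\sqrt{pA\Gamma}.
\end{equation}

\textbf{(4)} \emph{The divergence $\bar D:=\E D(\bw^0,\bw^{t_m})$.} The order of the arguments is opposite to that in \eqref{eq:forward}. The identity
\[
D(\bw^0,\bw^t)-D(\bw^0,\bw^s)=(\bg^t-\bg^s)^\top(\bw^t-\bw^0)-D(\bw^t,\bw^s)
\]
implies
\[
\bar D\le\sum_{l=1}^m\E\big[(\bg^{t_l}-\bg^{t_{l-1}})^\top(\bw^{t_l}-\bw^0)\big].
\]
Write $\bw^t-\bw^0=\bV^t+\bZ^t$, where $\bV^t=\sum_{s<t}\E_s\bu^s$ and $\bZ^t$ is a martingale. Each entry of $\bu^s$ is nonzero with conditional probability at most $2P/n$. Hence $\|\E_s\bu^s\|^2\le(2P/n)\E_s\|\bu^s\|^2$, and by \eqref{eq:step},
\[
\E\|\bV^t\|_{\bM}^2\le\rho t\,\frac{2P}n\sum_{s<t}\E\|\bu^s\|^2\le\omega A\Gamma\,\frac{tP}n .
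\]
By \eqref{eq:chain}, the vectors $\bV^{t_l}$ contribute at most $6\sqrt{\omega p}\,A\Gamma$ to the sum. Martingale increments are orthogonal, so \eqref{eq:stepM} gives $\E\|\bZ^{t_m}\|_{\bM}^2\le12\zeta A\Gamma$. By \eqref{eq:mart} and Lemma~\ref{lem}(b), the vectors $\bZ^{t_l}$ contribute
\[
\E\big[(\bg^{t_m}-\bg^0)^\top\bZ^{t_m}\big]\le\E\Big[\sqrt{2D(\bw^0,\bw^{t_m})}\,\|\bZ^{t_m}\|_{\bM}\Big]\le\tfrac12\bar D+12\zeta A\Gamma .
\]
Therefore
\begin{equation}\label{eq:reverse}
\bar D\le(12\sqrt{\omega p}+24\zeta)A\Gamma .
\end{equation}
If $L$ is quadratic, then $\sqrt{D(\bv,\bw)}$ is a seminorm of $\bv-\bw$. The triangle inequality and \eqref{eq:forward} then give
\begin{equation}\label{eq:reverseq}
\bar D\le8mA\Gamma .
\end{equation}

\textbf{(5)} \emph{Proof of \eqref{eq:main}.} Let $t=t_m$. By convexity,
\[
L(\bw^*)\ge L(\bw^t)+(\bg^t)^\top(\bw^*-\bw^t)=L(\bw^0)-D(\bw^0,\bw^t)+(\bg^t)^\top\bz ,
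\]
so
\[
G\le D(\bw^0,\bw^t)-(\bg^t)^\top\bz+\sum_{j\in\cN}\big(\psi_j(w^0_j)-\psi_j(w^*_j)\big).
\]
Every $j$ lies in $\cU^t$ with probability $n_t/n$, and then $w^t_j=w^0_j$. Substituting $\bz=(n/n_t)\bz_{\cU^t}-\bY^t$ and taking expectations gives
\[
G\le\bar D+\E\big[(\bg^t)^\top\bY^t\big]+\frac n{n_t}\E\sum_{j\in\cU^t}\ell^t_j(z_j).
\]
By \eqref{eq:prog} and \eqref{eq:times},
\[
\frac n{n_t}\E\sum_{j\in\cU^t}e^t_j=\frac nP\E\sum_{j\in\cB^t}e^t_j\le\frac{2A\Gamma}p,\qquad\text{and}\qquad\frac n{n_t}\E\|\bz_{\cU^t}\|^2=r^2 .
\]
Lemma~\ref{lem}(a) and Cauchy--Schwarz now yield
\begin{equation}\label{eq:gap}
G\le\bar D+\E\big[(\bg^t)^\top\bY^t\big]+2A\Gamma/p+r\sqrt{2A\Gamma/p}.
\end{equation}

Let $x\in(0,1]$. If $x\ge P/n$, take the largest admissible $m$ with $p\le x$. Then $p\ge x/4$: either $2p>x$, or $m+1$ is not admissible and $p>\frac14$. If $x<P/n$, take $m=0$. Then $p\ge x$, and the first two terms of \eqref{eq:gap} vanish. In both cases \eqref{eq:bias}, \eqref{eq:reverse} and \eqref{eq:gap} give
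\[
G\le\big(8/x+12\sqrt{\omega x}+24\zeta\big)A\Gamma+15r\sqrt{A\Gamma/x}.
\]
The last term is at most $G/2+225r^2A\Gamma/(2xG)$. With $\kappa=1+r^2/G$ we get
\[
G\le\big(225\kappa/x+24\sqrt{\omega x}+48\zeta\big)A\Gamma .
\]
Choose $x=\min\{1,(\kappa^2/\omega)^{1/3}\}$. Then $\kappa/x=\max\{\kappa,(\omega\kappa)^{1/3}\}$ and $\sqrt{\omega x}\le(\omega\kappa)^{1/3}$. Hence $G\le250A\Phi(\kappa)\Gamma$, which is \eqref{eq:main}.

For quadratic $L$, take $x=1$ and use \eqref{eq:reverseq} in place of \eqref{eq:reverse}. This gives $G\le(225\kappa+16m)A\Gamma$, and $m\le\log_2(n/P)$ because $p\le1$.

\textbf{(6)} \emph{Iteration counts.} We return to the original numbering. An outer iteration has $b$ inner iterations, and $bA\le6\chi(n/P+\rho)/c_0$. Under quadratic growth, $\kappa(\bw)\le3/\mu$, so \eqref{eq:qg} follows by iterating \eqref{eq:main}.

For \eqref{eq:convex}, let $G_k=G(\bw^{kb})$ and $\vartheta(s)=1/(250A\Phi(1+R^2/s))$, which increases with $s$. Whenever $\E G_k\ge s$, \eqref{eq:main} gives
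\[
\E G_k-\E G_{k+1}\ge\vartheta(s/2)\,\E\big[G_k\mathbf 1\{G_k\ge s/2\}\big]\ge\vartheta(s/2)\,s/2 .
\]
So $\E G_k$ falls from at most $2s$ to at most $s$ within
\[
\lceil2/\vartheta(s/2)\rceil=O\Big(A\big[R^2/s+(\omega R^2/s)^{1/3}+\omega^{1/3}+\zeta\big]\Big)
\]
outer iterations. Summing over $s=2^i\epsilon$ for $0\le i<J$ proves \eqref{eq:convex}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}: Lower bound}

The instance has three groups of features. Almost all of the possible decrease comes from raising the group $\cC$. Two hinge terms can stop $\cC$, and hinge $l$ can be relieved by lowering the group $\cA_l$. In a pass that starts with hinge 1 active, a small fraction of $\cA_2$ rises and activates hinge 2. These coordinates have already been visited, so they cannot be lowered, and $\cC$ is stopped for the rest of the pass. The next pass repeats this with the two groups exchanged. We follow the process over short windows, in the manner of the differential equation method \cite{wormald}.

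\begin{proof}
\textbf{(1)} \emph{The instance.} Let $\nu$ be a large integer, and put $\tau=1/\nu$, $N=\nu^8$ and $n=3N^3$. Split $\cN$ into sets $\cA_1,\cA_2,\cC$ of size $N^3$, and let $\cA=\cA_1\cup\cA_2$. For $\bz\in\mathbb R^n$ and $l=1,2$ define
\[
a_l=\sum_{j\in\cA_l}z_j,\qquad S=\sum_{j\in\cN}z_j,\qquad v_l=\frac{a_l}{2N}+\frac S{N^2}-\frac N2,\qquad\phi=2\big(1-(v_1)_+-(v_2)_+\big),
\]
\[
f(\bz)=\frac12\|\bz\|^2-\sum_{j\in\cC}z_j-\frac58(a_1+a_2)+\frac12\sum_{l=1}^2(Nv_l)_+^2 .
\]
The partial derivatives are
\[
\nabla_jf=z_j-\tfrac12\phi\quad(j\in\cC),\qquad\nabla_jf=z_j-\tfrac12(\phi-\tfrac34)+\tfrac N2(v_l)_+\quad(j\in\cA_l).
\]
The starting point $\bz^0$ equals $1/N$ on $\cA_1$ and $0$ elsewhere. It has $S=N^2$, $v_1=1$, $v_2<0$, $\phi=0$ and $f(\bz^0)=N/2-N^2/8<0$.

To obtain an SVM, let $W=N^4$, and set $w_j=z_j$ on $\cA$ and $w_j=z_j-W$ on $\cC$. Define $F$ by
\[
WF(\bw)=W\|\bw\|_1+\frac12\sum_{j\in\cA}\big(W+\tfrac58-w_j\big)_+^2+\frac12\sum_{j\in\cC}(2W-1+w_j)_+^2+\frac12\sum_{l=1}^2(Nv_l)_+^2 .
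\]
Every hinge term has the form $\frac12(o-\bw^\top\bx)_+^2$, where $8o$ is a positive integer. For the last two terms, $o=N^2W-N^2/2$. Such a term is the sum of $(8o)^2$ copies of $\frac1{128}(1-\bw^\top\bx/o)_+^2$. So $F$ is $\|\bw\|_1$ plus a loss of the form \eqref{eq:svm} with $c=1/(128W)$. For $\bM=2c\bX^\top\bX$ we find
\[
W\Lambda_{jj}=1+2N^{-2}\quad(j\in\cC),\qquad W\Lambda_{jj}=1+(\tfrac12+N^{-1})^2+N^{-2}\le1.3\quad(j\in\cA).
\]

On the box $\|\bz\|_\infty<W-1$, the function $WF$ differs by a constant from the $1$-strongly convex function $\tilde f=f+2W\sum_{j\in\cA}(-z_j)_+$. We have
\[
\tilde f\ge\tfrac12\|\bz\|^2-\sqrt n\|\bz\|+\tfrac12\textstyle\sum_l(Nv_l)_+^2 .
\]
On the initial level set of $\tilde f$, it follows that $\|\bz\|\le2\sqrt n$ and $|\nabla_jf|=O(\sqrt n)=o(W)$. This set is a compact subset of the box, so by convexity it is also the initial level set of $F$. On it, both choices of $\bH^t$ satisfy $h_j:=Wh^t_j\in[1,W\Lambda_{jj}]$. This proves (a).

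By \eqref{eq:model} and Lemma~\ref{lem}(a), a unit step decreases $F$ by at least $(1-1.3/2)e^t_j\ge\sigma e^t_j$, so it is accepted. The update is therefore $z_j\leftarrow z_j-\nabla_jf/h_j$ on $\cC$, and the positive part of this on $\cA$:
\begin{align}
z_j&\leftarrow\big((h_j-1)z_j+\tfrac12\phi\big)/h_j&&(j\in\cC),\label{eq:updC}\\
z_j&\leftarrow\big((h_j-1)z_j+\tfrac12(\phi-\tfrac34)-\tfrac N2(v_l)_+\big)_+/h_j&&(j\in\cA_l).\label{eq:updA}
\end{align}

\textbf{(2)} \emph{Reduction to one pass.} Call a point \emph{ready} if, possibly after exchanging the labels 1 and 2,
\[
0\le z_j\le\tfrac16\text{ on }\cA_1,\qquad z_j=0\text{ on }\cA_2,\qquad|z_j|\le1\text{ on }\cC,\qquad-0.1\le\phi\le0.6 .
\]
The point $\bz^0$ is ready. We prove the following claim in steps (3)--(5).

\medskip
\noindent\emph{Claim. There is an absolute constant $C_1$ with the following property. A pass that starts at a ready point with $S=o(N^3)$ ends, with probability $1-e^{-\Omega(\sqrt N)}$, at a ready point, and changes $S$ by at most $C_1N^2$.}
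\medskip

The constants in $O(\cdot)$ below are absolute. The $o(\cdot)$ terms are uniform over all windows and all starting points with $|S|\le(1+C_1K)N^2$, where $K=o(N)$ is the sequence in (b).

Given the claim, induction shows that with probability $1-o(1)$ we have $S=o(N^3)$ after $K$ passes. Since $z_j\ge0$ on $\cA$, we then have $\tilde f=f\ge-S=-o(N^3)$. The point equal to $\frac12$ on $\cC$ and $0$ on $\cA$ has $v_1=v_2=0$ and $\tilde f=-3N^3/8$. So the initial gap of $\tilde f$ is $\Omega(N^3)$ and its decrease is $o(N^3)$, which proves (b).

\textbf{(3)} \emph{The good event.} At the start of the pass, $a_2=0$ and $S=o(N^3)$, so $v_2<0$ and $v_1=1-\phi/2\in[0.7,1.05]$. The definition of $v_1$ then gives $a_1=(1+o(1))N^2$. Hence $\sum_{j\in\cC}z_j=o(N^3)$.

Divide the pass into $N/\tau$ windows of $3\tau N^2$ steps. With probability $1-e^{-\Omega(\sqrt N)}$, every window has the following properties:
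\begin{enumerate}[(i)]
\item it contains $(1+o(1))\tau N^2$ indices from each group;
\item the values of its $\cC$-coordinates at the start of the pass sum to $o(\tau N^2)$;
\item the values of its $\cA_1$-coordinates at the start of the pass sum to $(1+o(1))\tau N$.
\end{enumerate}
Indeed, the expectations have these sizes, and Bernstein's inequality holds for sampling without replacement by \cite[Theorem 4]{hoeffding}. It says that a sum of $k$ draws from a list in $[-1,1]$ with mean square $s^2$ deviates from its mean by more than $a$ with probability at most $2\exp(-a^2/(2ks^2+4a/3))$. For (i) and (ii), use $a=\tau^2N^2=N^{7/4}$ and $ks^2=O(N^2)$. For (iii), use $a=\tau^2N=N^{3/4}$ and $ks^2=O(N)$. A union bound covers all windows.

We assume (i)--(iii) from now on, and the rest of the proof is deterministic. Note that each coordinate keeps its value from the start of the pass until it is visited.

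\textbf{(4)} \emph{One window.} Call a point \emph{regular} if $-0.2\le\phi\le1.05$ and at least one of $\phi\le0.62$ and $v_1\ge0.2$ holds. Consider a window that starts at a regular point. As long as $\phi$ and $v_1$ stay within $0.01$ of their values at the start of the window, \eqref{eq:updC} and \eqref{eq:updA} show the following.
\begin{itemize}
\item A coordinate in $\cC$ is set to $\phi/2+O(N^{-2})$, which lies in $[-1,1]$.
\item A coordinate in $\cA_1$ is set to $0$. This is because $(h_j-1)z_j\le0.05$, and either $\frac12(\phi-\frac34)\le-0.06$ or $v_1\ge0.19$.
\item A coordinate in $\cA_2$ moves from $0$ to a value in $[0,\frac16]$. If this value is nonzero, then $v_2\le1/N$ both before and after the step.
\end{itemize}
Each step thus changes $S$ by $O(1)$, so $S/N^2$ moves by $O(\tau)$ in the window. By (iii), so does $v_1$. The steps outside $\cA_2$ change $v_2$ by at most $C_2\tau$ in total absolute value, for an absolute constant $C_2$. The steps in $\cA_2$ never lower $v_2$ and never raise it above $1/N$. So $(v_2)_+$, and hence $\phi$, moves by $O(\tau)$. By induction on the steps, the margin $0.01$ is never exceeded, and these statements hold in the whole window.

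For a quantity $X$, let $X'$ be its change across the window divided by $\tau$. Put $\lambda=(a_2/N^2)'\ge0$. With $\phi$ taken at the start of the window, (i)--(iii) give $(S/N^2)'=\phi/2+\lambda+o(1)$ and
\begin{equation}\label{eq:rates}
v_1'=\frac{\phi-1}2+\lambda+o(1),\qquad v_2'=\frac\phi2+\Big(1+\frac N2\Big)\lambda+o(1).
\end{equation}
Moreover, $\lambda=0$ if the window starts with $v_2\ge(C_2+1)\tau$, because then $v_2>1/N$ throughout.

\textbf{(5)} \emph{The three stages of a pass.} In each stage the stated bounds are proved by induction on the windows. They also show that the next window starts at a regular point.

\emph{Stage 1} consists of the windows before the one in which $v_2$ first reaches $0$. Here $\phi=2(1-v_1)$. By \eqref{eq:updA}, (i) and \eqref{eq:rates},
\[
\phi'=1-\phi-2\lambda+o(1),\qquad\frac{(\phi-\frac34)_+}{1.3}-o(1)\le2\lambda\le(\phi-\tfrac34)_++o(1).
\]
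So $\phi'\ge0.04$ if $\phi\le0.85$, and $\phi'<0$ if $\phi\ge0.99$. Thus $-0.1\le\phi\le1$ and $v_1\ge\frac12$ at all window boundaries. After $O(1/\tau)$ windows, either the stage has ended, or $\phi\ge0.84$ and $\lambda\ge0.03$ for the rest of it. During the stage $v_2<v_1$, so $a_2<a_1\le2N^2$. Hence the stage lasts $O(1/\tau)$ windows, a vanishing fraction of the pass.

When $v_2$ reaches $0$, we still have $S=o(N^3)$, so $a_2>0$. By \eqref{eq:updA}, $\phi$ has exceeded $\frac34$ at an earlier step. Since $\phi'>0$ below $0.85$, Stage 1 ends with $0.74\le\phi\le1$ and $v_1\ge\frac12$.

\emph{Stage 2.} At the end of the next window, $v_2\ge-C_2\tau$. By \eqref{eq:rates}, $v_2'\ge0.24$ whenever $\phi\ge0.49$. So after $O(1)$ further windows,
\[
v_2\ge(C_2+1)\tau,\qquad0.73\le\phi\le1.01,\qquad v_1\ge0.49 .
\]
Consider the following $1/\tau$ windows. While $v_2\ge(C_2+1)\tau$ and $v_1\ge0.2$, we have $\lambda=0$ and
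\[
\phi'=-2(v_1'+v_2')=1-2\phi+o(1).
\]
After $i$ of these windows, $\phi-\frac12$ is $(1-2\tau)^i$ times its initial value, up to $o(1)$. So $0.49\le\phi\le1.02$, which gives $v_2'\ge0.24$ and $v_1'\ge-0.26$. Both conditions therefore persist through all $1/\tau$ windows. At their end,
\[
0.49\le\phi\le\tfrac12+0.51e^{-2}+o(1)\le0.58,\qquad v_2\ge0.24,\qquad v_1=1-\tfrac\phi2-v_2\le0.55 .
\]

\emph{Stage 3} is the rest of the pass. We show that $-0.1\le\phi\le0.6$ and $v_1\le0.55$ at all window boundaries. These bounds imply $(v_2)_+=1-\phi/2-(v_1)_+\in[0.15,1.05]$. So $\lambda=0$ in the next window, and $v_1'<0$ by \eqref{eq:rates}. The change of $(v_1)_+$ lies between the change of $v_1$ and $0$. Hence
\[
-\phi-o(1)\le\phi'\le1-2\phi+o(1).
\]
Thus $\phi'>0$ if $\phi\le-0.05$, and $\phi'<0$ if $\phi\ge0.55$. Since $\phi$ moves by $O(\tau)$ in a window, the bounds persist.

In Stage 3 the sum $a_2$ is constant, so $S/N^2$ changes exactly as $v_2$ does, by less than $1$ in total. Stages 1 and 2 have $O(1/\tau)$ windows and change $S/N^2$ by $O(1)$. At the end of the pass, the coordinates in $\cA_1$ are $0$, those in $\cA_2$ lie in $[0,\frac16]$, those in $\cC$ lie in $[-1,1]$, and $-0.1\le\phi\le0.6$. The point is ready with the labels exchanged, which proves the claim.
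\end{proof}

\end{document}
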